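# Shallow and Hidden Consequences of Random Clausal Theories: A Threshold in the Size of the Target Language

Claude

*Autonomous unpublished manuscript*

## Abstract

A consequence finder is asked for the prime implicates of a theory that use only designated target variables. In this paper, we ask how these answers change as the target vocabulary grows. The theory is a uniform random $k$-CNF, $k\ge3$, with $n$ variables and $cn$ clauses, where $c$ lies strictly between $2/(k(k-1))$ and the satisfiability threshold. All results hold with high probability. The main result is an explicit critical fraction $t_*$ of target variables, equal to $1-(1-\frac1{3c})e^{1/(6c)}$ when $k=3$. Above it, exponentially many answers have resolution derivations of linear size. Below it, every answer is either *shallow* or *hidden*. Shallow answers follow from $O(\log n)$ clauses and can all be listed in polynomial time. Hidden answers have linear length, and each needs a resolution derivation of exponential size. We deduce that the total number of answers passes abruptly from polynomial to exponential. At low densities ($c\le4/3$ when $k=3$), this happens at $t_*$. Close enough to the satisfiability threshold, hidden answers make it happen strictly earlier.

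## 1. Introduction

Consequence finding is the task of listing the strongest clauses that follow from a theory. There are usually too many of them, so applications name some *target variables* and ask only for clauses over these. This is the problem solved by DeCA, the peer-to-peer algorithm of Adjiman, Chatalic, Goasdoué, Rousset, and Simon (2006). Their experiments show that a random 3-CNF theory with 30 clauses can have thousands of prime implicates, and that queries to a random network tend to be either very easy or very hard. In their network experiments, the proportion of target variables is held fixed.

In this paper, we let that proportion vary. *How large can the target vocabulary of a random theory be before the number of answers explodes, and can a reasoner find the answers that cause the explosion?* We study uniform random $k$-CNF theories whose density $c$ lies strictly between $2/(k(k-1))$ and the satisfiability threshold $c_k$. The statements below hold with probability tending to one.

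Our main contribution is an exact threshold $t_*(c)$ for the answers that resolution can reach (Theorems 1 and 2). When the fraction of targets is above $t_*$, exponentially many answers have short derivations. When it is below $t_*$, polynomially many answers follow from logarithmically many clauses, and every other answer requires an exponential derivation.

A second contribution concerns the total number of answers. It goes from polynomial to exponential within an arbitrarily small change in the fraction of targets (Theorem 3). There are two possible causes, and both occur (Theorem 4). At low densities, the explosion takes place at $t_*$. Near $c_k$, it takes place at a fraction $O(c_k-c)$, while $t_*$ stays bounded away from zero. Between these two fractions, the theory has exponentially many answers, and all but polynomially many are individually out of reach of resolution. We do not determine the exact position of the explosion outside the low-density range.

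Section 2 states the problem. Section 3 establishes the threshold, and Section 4 applies it to the number of answers. Both use an extension property of partial models, which is proved in Section 5. Section 6 discusses related work, and Section 7 concludes.

## 2. Consequence Finding in Random Theories

### 2.1 Theories and Target Languages

Fix $k\ge3$. A *clause* is a disjunction of literals on distinct variables from $V=\{v_1,\dots,v_n\}$. A *theory* $G$ is a finite list of clauses, and $|G|$ is their number. Its *incidence graph* joins each clause to its variables. Let $C_1,C_2,\dots$ be independent uniform clauses of length $k$, and let $F=(C_1,\dots,C_{\lfloor cn\rfloor})$. We write *whp* for "with probability tending to 1 as $n\to\infty$".

There is a constant $c_k\le2^k\log2$ such that $F$ is whp satisfiable if $c<c_k$ and whp unsatisfiable if $c>c_k$ (Carenini, 2026; OpenAI, 2026). Achlioptas and Vorobyev (2026) determine its value; in particular, $c_3=4.2667\ldots$ Throughout, $c$ is a constant with
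$$\frac2{k(k-1)}<c<c_k.$$

**Definition 1 (Consequence and support)** *A* prime implicate *of $F$ is a clause entailed by $F$, none of whose proper subclauses is entailed by $F$. It is a* $t$-consequence *if its variables are among the* targets *$v_1,\dots,v_{\lfloor tn\rfloor}$. We write $N(t)$ for the number of $t$-consequences, and extend $N$ by constants outside $[0,1]$. A* support *of a clause $E$ is an inclusion-minimal subtheory of $F$ that entails $E$.*

The answers to a query literal $q$ in the sense of Adjiman et al. (2006) are the *proper* prime implicates over the targets, that is, the prime implicates of $F\wedge q$ that $F$ does not entail. Apart from $q$ itself, these are exactly the clauses $E$ avoiding the variable of $q$ for which $\neg q\vee E$ is a prime implicate of $F$. Hence, for satisfiable $F$, the total number of answers to all target queries lies between $N(t)$ and $n(N(t)+2)$.

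**Definition 2 (Explosion point)** *The* explosion point *$\theta$ of $F$ is the least $t$ with $N(t)>n^{\log n}$, or 1 if there is none.*

### 2.2 The Critical Fraction

Let $d=kc/2$ be the mean number of occurrences of a literal. Define
$$x_*=\big((k-1)d\big)^{-1/(k-2)},\qquad \varphi(x)=1-(1-x)e^{dx^{k-1}},\qquad t_*=\varphi(x_*).$$
We have $x_*<1$ and
$$\varphi'(x)=e^{dx^{k-1}}\big(1-(1-x)(k-1)dx^{k-2}\big).\tag{1}$$
So $\varphi$ increases on $[0,x_*]$, and $0<t_*<1$. We also use the increasing map
$$g_t(x)=1-(1-t)e^{-dx^{k-1}}.$$
The difference $g_t(x)-x$ has the sign of $t-\varphi(x)$.

Neighbourhoods of bounded radius in $F$ converge to the following *local tree*. It consists of clauses and *slots*, a slot being an occurrence of a literal. Below a slot with literal $l$ hang $\mathrm{Poisson}(d)$ *opposing* clauses, which contain $\neg l$, and independently $\mathrm{Poisson}(d)$ clauses that contain $l$. The other $k-1$ literals of each such clause are new slots, one level deeper, with independent uniform labels.

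### 2.3 Example

The clauses $p_1\vee p_2\vee u$, $\ \neg u\vee p_3\vee v$ and $\neg v\vee p_4\vee p_5$ resolve to $p_1\vee\dots\vee p_5$. This clause is in the target language as soon as the $p_i$ are targets, whatever the status of $u$ and $v$.

More generally, a *derivation tree* is a theory whose incidence graph is a tree, and in which each variable occurs either once (a *leaf*) or twice with opposite signs. Resolving along the tree gives the disjunction of its leaf literals. This clause is a prime implicate of the tree. Indeed, to make just one leaf literal true, we satisfy every clause by its literal that points toward that leaf.

Suppose that a slot can be resolved down to targets with probability $x$. A branch of a derivation can then be continued in $(k-1)dx^{k-2}$ ways on average, because the $k-2$ side literals of the next clause must be resolved as well. This number equals 1 at $x_*$, and $x_*$ is a fixed point of $g_t$ exactly when $t=t_*$.

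For $k=3$, at the density $30/28$ used by Adjiman et al., we get $t_*\approx0.195$. As $c$ approaches $c_3$, it decreases to about $0.041$.

## 3. A Threshold for Derivable Consequences

### 3.1 Sparse Theories and Closed Sets

A theory is *matched* if it consists of $k$-clauses and 2-clauses, and no two of its 2-clauses share a variable. Our standard example is
$$F_{j,s}=(v_1\vee v_2,\ \dots,\ v_{2j-1}\vee v_{2j},\ C_1,\dots,C_s).$$
The *excess* of a theory is $\mathrm{ex}(G)=\sum_{C\in G}(|C|-1)-|\mathrm{var}(G)|$. Deleting a literal from a clause does not increase it. The constant $\eta=\eta(k)>0$ below is fixed by Lemma 1.

**Definition 3 (Sparse theory)** *A theory is* small *if it has at most $\eta n$ clauses. It is* sparse *if each of its small subtheories $G$ satisfies $\mathrm{ex}(G)\le|G|/4$.*

**Definition 4 (Closed set)** *A clause* crosses *$W\subseteq V$ if it has variables both inside and outside $W$. The set $W$ is* closed *in a matched theory $G$ if:*

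- *every crossing clause is a $k$-clause with exactly one variable in $W$;*
- *the outside variables of a crossing clause occur in no other crossing clause and in no 2-clause.*

For closed $W$, let $G[W]$ consist of the clauses inside $W$. Let $G^W$ consist of the clauses disjoint from $W$, together with the first two outside literals of each crossing clause, taken as a 2-clause. Then $G^W$ is matched, and it is sparse if $G$ is. A model of $G[W]$ on $W$ and a model of $G^W$ on $V\setminus W$ together form a model of $G$. A set that is closed in $G$ is closed in every subtheory of $G$.

**Lemma 1** *For $\eta$ small enough and $n$ large, the following hold.*

*(a) Uniformly in $j\le n/2$ and $s\le2^kn$, the theory $F_{j,s}$ is sparse with probability $1-O(1/n)$.*

*(b) If $G$ is matched, sparse and small, each nonempty subtheory of $G$ has more variables than clauses, and $G\wedge l$ is satisfiable for every literal $l$.*

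*(c) In a sparse theory $G$ of $k$-clauses, every set $U$ of at most $\eta n/(5k)$ variables lies in a closed set $W$ with $|G[W]|\le|W|\le4k|U|$.*

Proof: (a) Partition $V$ into *blocks*: the pairs of the 2-clauses, and singletons. Suppose that a small subtheory with $p$ clauses of length $k$ violates sparsity. Then $p\ge1$, its excess is at least $r=\lfloor p/4\rfloor+1$, and its variables lie in $u=(k-1)p-r$ blocks. For a given $p$, this has probability at most
$$\binom sp\binom nu\Big(\frac{2u}n\Big)^{kp}\le K^p\Big(\frac{kp}n\Big)^r,$$
where $K$ depends only on $k$. For small $\eta$, the sum over $p\le\eta n$ is $O(1/n)$.

(b) Suppose that a nonempty subtheory has $p$ clauses of length $k$, $p'$ clauses of length 2, and at most $p+p'$ variables. The 2-clauses are disjoint, so $p'\le p$. The excess is then at least $(k-2)p\ge(p+p')/2$, a contradiction. By Hall's theorem, the clauses of $G$ therefore have distinct representative variables, none of which is the variable of $l$. Satisfy each clause by its representative.

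(c) Start from $W=U$. While $W$ is not closed, absorb the variables of either one crossing clause with at least two variables in $W$, or two crossing clauses that share an outside variable. After $i$ steps, the absorbed clauses number at most $2i$ and have excess at least $i-|U|$. Sparsity excludes $i=2|U|+1$. Each step adds at most $2k-3$ variables, so $|W|\le4k|U|$. Finally, (b) excludes $|W|+1$ clauses inside $W$. □

The next proposition, proved in Section 5, lets us reason locally at every density below $c_k$.

**Proposition 1** *There is $a=a(k)>0$ such that, with $\delta=a(c_k-c)^9$, the following hold whp.*

*(a) For every closed set $W$ of at most $\delta n$ variables, every assignment of $W$ that satisfies $F[W]$ extends to a model of $F$.*

*(b) Every clause of length $\ell\le\delta n/(4k)$ entailed by $F$ has a support with at most $4k\ell$ clauses.*

### 3.2 Below the Critical Fraction

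**Theorem 1** *Let $0<t<t_*$. There are $A,\gamma>0$ such that whp every $t$-consequence is of one of two kinds:*

- shallow: *it has a support with at most $A\log n$ clauses;*
- hidden: *it has at least $\gamma n$ literals, and every resolution derivation of it from $F$ has size at least $e^{\gamma n}$.*

*Moreover, whp there are $n^{O(1)}$ shallow $t$-consequences, and they can be listed in polynomial time.*

Proof: Take $\eta_1$ and $A$ from Lemma 2 below, and let $E$ be a $t$-consequence that is not shallow. By that lemma, all its supports have more than $\eta_1n$ clauses. By Proposition 1(b), its length exceeds $\min(\delta,\eta_1)n/(4k)$.

Let $\rho$ be the partial assignment that falsifies $E$. A derivation of $E$ from $F$ restricts to a refutation of $F|_\rho$ that is no larger. Consider any refutation of $F|_\rho$. For a clause $D$ in it, let $\mu(D)$ be the least size of a support of $D\vee E$. This measure is at most 1 on initial clauses, is subadditive under resolution, and exceeds $\eta_1n$ on the empty clause. Hence some $D$ has $\eta_1n/2<\mu(D)\le\eta_1n$. By Lemma 2, this $D$ has $\Omega(n)$ variables that are not targets.

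Ben-Sasson and Wigderson (2001) proved that if a theory has at most $n$ variables and clauses of length at most $k$, and each of its refutations contains a clause of length at least $w\ge k$, then each refutation has size $\exp(\Omega((w-k)^2/n))$. Thus $E$ is hidden, with constants independent of $E$.

Supports are connected, by Lemma 3. Two random clauses share a variable with probability at most $k^2/n$. Summing over spanning trees, the expected number of connected subtheories with $s$ clauses is at most
$$\frac{(cn)^s}{s!}\,s^{s-2}\Big(\frac{k^2}n\Big)^{s-1}\le n(eck^2)^s.$$
So whp there are $n^{O(1)}$ of them with $s\le A\log n$. List them by adding one clause at a time. For each, find by exhaustive search all target clauses over its $O(\log n)$ variables that it entails. Every clause found contains a $t$-consequence, which is too short to be hidden. The minimal clauses found are therefore exactly the shallow consequences. □

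The lower bound applies to DeCA, however $F$ is divided among peers, provided that local resolution steps are counted. A consequence $r$ returned for a literal $l$, with literals $l_0,\dots,l_i$ in the history, stands for the clause $\neg l_0\vee\dots\vee\neg l_i\vee\neg l\vee r$. Up to weakening and tautologies, which do not shorten derivations, a recombination is a sequence of at most $n$ resolution steps on such clauses.

**Lemma 2** *Let $t<t_*$. There are $\eta_1,A>0$ such that whp the following holds. If $G$ is a support of a clause $E$ with $b$ non-target variables, and $|G|\le\eta_1n$, then $|G|\le A(b+\log n)$.*

Proof: **Encoding.** For $X\subseteq V$, an *$X$-tree* is a finite rooted tree of pairwise distinct clauses and their slots. The root clause has $k$ slots. Any other clause hangs below a slot whose variable it contains, and its other $k-1$ literals are its slots. A slot with variable outside $X$ must either be a childless target, or have exactly one child, which is opposing. Slots with variable in $X$ are unrestricted.

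Let $r$ be the cycle rank of the incidence graph of $G$. By Lemma 3, this graph has a spanning tree in which the variables of $E$ are leaves. Root it at a clause. Let $X$ consist of the following variables of $G$:

- the non-target variables of $E$;
- the variables outside $E$ with more than two occurrences;
- the variables on the $r$ edges outside the spanning tree.

By Lemma 3, $s=|X|\le b+6r$. Turning each non-tree edge into a childless slot presents $G$ as an $X$-tree. Exactly $s+r$ of its slots have their variable in $X$.

**Counting.** Give an $X$-tree the weight $z^iw^h$, where $i$ is its number of clauses, $h$ is its number of slots in $X$, and $w=\alpha n/s$ (take $w=1$ if $s=0$). We claim that there are constants $z>1$ and $\alpha\in(0,1)$ such that, uniformly over fixed sets $X$ with $s\le\alpha n$, an $X$-tree of weight at least $y$ is present with probability $O(n/y)$.

We prove this for a theory with a Poisson number of clauses and slightly larger density, which whp contains $F$. Its clauses are present independently, each with some probability $p$.

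A clause may appear at many *addresses*, that is, at the end of many paths from a root. An $X$-tree uses at most one address of each clause. Give each address its own independent presence variable. This can only increase the probability that some member of a given family of $X$-trees is present. To see this, treat one clause at a time and condition on everything else. Either the event is already decided, or it holds exactly when one of a nonempty set of addresses of that clause is present. This has probability $p$ before the change and at least $p$ afterwards.

After also allowing clauses with repeated variables, we obtain a forest with $O(n)$ root clauses on average. Their slots carry independent local trees with a parameter $d'>d$, which can be taken as close to $d$ as we wish. Since $t<t_*$, we can choose $x<x_*$, $d'$ and $\alpha_0>0$ so that
$$1-(1-t-\alpha_0)e^{-d'x^{k-1}}\le x,\qquad (k-1)d'x^{k-2}<1.\tag{2}$$

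Let $Y_h$ be the largest weight of a subtree of height at most $h$ that starts at a slot and obeys the rules for slots. Set $Y_h=0$ if there is none, and $Y_{-1}=0$. Put $\pi_h=\mathbb P(Y_h>0)$ and $u_h=\mathbb EY_h-\pi_h\ge0$. For $\alpha\le\alpha_0$, the first inequality in (2) gives $\pi_h\le x$ by induction.

Write $Y_{C,i}$ for the values of $Y_h$ at the slots of a child clause $C$. At a slot outside $X$,
$$Y_{h+1}\le\mathbf 1\{Y_{h+1}>0\}+\sum_{C\text{ opposing}}\Big(z\prod_iY_{C,i}-\prod_i\mathbf 1\{Y_{C,i}>0\}\Big).$$
A slot lies in $X$ with probability $s/n$, and then $Y_{h+1}\le w\prod_C(1+z\prod_iY_{C,i})$. Taking expectations and using $\pi_h\le x$, we get
$$u_{h+1}\le d'\big(z(x+u_h)^{k-1}-x^{k-1}\big)+\alpha\exp\big(2d'z(x+u_h)^{k-1}\big).$$
By (2), some $u>0$ satisfies $d'((x+u)^{k-1}-x^{k-1})<u$. For $z$ close to 1 and $\alpha$ small, induction gives $u_h\le u$ for all $h$. The sum, over the root clauses, of the largest weights thus has expectation $O(n)$. Markov's inequality proves the claim.

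**Conclusion.** By a union bound, whp every $X$-tree with $s=|X|\le\alpha n$ has weight at most $n^3(en/s)^s$. For our support, $s\le k\eta_1n$ and $s\le b+6r$. If $k\eta_1\le\alpha$, it follows that
$$z^{|G|}\le n^3\Big(\frac e\alpha\Big)^s\Big(\frac s{\alpha n}\Big)^r\le n^3\Big(\frac e\alpha\Big)^b\Big(\frac{e^6k\eta_1}{\alpha^7}\Big)^r.$$
Choose $\eta_1$ so that the last factor is at most 1, and take logarithms. □

**Lemma 3** *Let $G$ be a support of $E$, and let $r$ be the cycle rank of its incidence graph. This graph is connected, and remains so when the variables of $E$ are deleted. Variables of $E$ occur in $G$ only with their sign in $E$. The other variables of $G$ occur with both signs, and at most $5r$ of them occur more than twice.*

Proof: By minimality, the assignment falsifying $E$ satisfies no clause of $G$ and turns $G$ into a minimally unsatisfiable theory. Such a theory has no pure literal, and its incidence graph $\Gamma$ is connected. Only the bound $5r$ remains to be proved.

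Let $u$ be a variable of degree at least 3 in $\Gamma$, incident to a bridge. The clauses beyond the bridge share only $u$ with the others. They are satisfiable and not redundant, so they force a value of $u$. There cannot be two bridges at $u$: equal forced values would make one side redundant, and opposite values would make a third clause at $u$ redundant.

Delete all bridges, and then all isolated vertices. Every variable of degree at least 3 in $\Gamma$ survives. The remaining graph has minimum degree at least 2 and cycle rank at most $r$. So it has at most $2r$ vertices of degree at least 3, and its other vertices form at most $3r$ paths or cycles.

Suppose that one of these paths or cycles contains two variables $u,u'$ of degree at least 3 in $\Gamma$. Each has a bridge that forces its value. Let $P$ consist of the clauses on a segment between them, with everything attached by bridges to the interior of that segment. Then $P$ shares only $u$ and $u'$ with the rest. If $P$ is satisfiable with the forced values, it is redundant. Otherwise, the third clause at $u$ is redundant. Both cases contradict minimality, so the total is at most $2r+3r$. □

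### 3.3 Above the Critical Fraction

**Theorem 2** *Let $t_*<t\le1$. There is $\gamma>0$ such that whp at least $e^{\gamma n}$ $t$-consequences can each be derived from $F$ in at most $n$ resolution steps.*

Proof: Choose $t'\in(t_*,t)$, and let $P$ be the derivation tree given by Lemma 4 for $t'$. Its leaf clause has $(k-2)|P|+2=\Omega(n)$ literals and is derived in fewer than $n$ steps. It is a prime implicate of $P$, and hence of $F$ by Proposition 1(a). Lemma 5 completes the proof. □

**Lemma 4** *Let $t>t_*$. Whp $F$ contains a derivation tree $P$ with $\Omega(n)$ clauses whose leaves are targets, such that $W=\mathrm{var}(P)$ is closed, $|W|\le\delta n$ and $F[W]=P$.*

Proof: **One trial.** In the local tree, call a slot *$h$-derivable* if it is a target, or if $h\ge1$ and it has an opposing child whose slots are all $(h-1)$-derivable. The probabilities of these events satisfy $x_0=t$ and $x_{h+1}=g_t(x_h)$. Since $g_t(x)>x$ on $[0,x_*]$, we can fix $h$ with $\mu=(k-1)dx_h^{k-2}>1$.

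Divide the targets into even and odd ones, by index. Start from a root slot of depth 0. Call a slot of depth $R$ an *exit* if:

- it is an even target, and the path to it uses only opposing clauses;
- the side slots of this path are $h$-derivable at depths less than $R-h$, and are odd targets at the other depths.

The expected number of exits is
$$\mu^{R-h-1}\big((k-1)d(t/2)^{k-2}\big)^{h+1}\,t/2.$$
Fix $R$ so that this exceeds 3. The path to an exit, together with derivations of its side slots, is a derivation tree, which we call a *piece*. Apart from the root, its leaves are targets. The exit is its only even target of depth $R$.

To *process* a variable is to reveal, one at a time, all unrevealed clauses containing it. A *trial* processes the variables of all slots of depth at most $R$, except the even targets of depth $R$. Fix $B$ so that the expected number of exits still exceeds 2 when trials revealing more than $B$ clauses count as zero.

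**Depth-first search.** We run trials in $F$, with a stack of literals. Each trial starts from a literal popped from the stack or, if the stack is empty, from an unseen target. A variable is *seen* once it has started a trial or appeared in a revealed clause. A newly revealed clause *collides* if it contains a seen variable other than the one being processed. In that case, we delete from the stack all literals whose variables it contains. A trial fails as soon as a clause collides or more than $B$ clauses have been revealed. Otherwise it succeeds, and pushes its exits.

Every variable on the stack is thus unprocessed and occurs in exactly one revealed clause. Given the past, the unrevealed clauses are independent, and each is uniform among the clauses avoiding the variables for which it has been tested. During the first $\kappa n$ trials, only $O(\kappa n)$ clauses and variables are seen. So the shape, signs and target types of each trial are, conditionally on the past, within total variation $O(\kappa)+o(1)$ of those in the local tree.

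For small $\kappa$, the stack size therefore has bounded increments with conditional mean at least $1/2$. By Azuma's inequality, whp it exceeds $\kappa n/4$ after $\lfloor\kappa n\rfloor$ trials. The literals on the stack come from a single chain of successful trials, the first started from a target and each later one from an exit of its predecessor. Each trial pushes at most $kB$ literals, so the chain has length $\Omega(n)$.

Let $P$ be the union of the pieces leading from the first root of the chain to the last. It is a derivation tree with target leaves, and $|W|\le\delta n$ for small $\kappa$. Each variable of $W$ was first seen, and was completely processed, in trials of the chain. By the deletion rule, no other trial revealed a clause containing it. The clauses revealed by the chain form a tree that contains $P$ as a connected subtree. Hence $F[W]=P$ and $W$ is closed. □

**Lemma 5** *Let $\ell,\varepsilon>0$. Whp, for every $t\le1-\varepsilon$, if some $t$-consequence has at least $\ell n$ literals, then $N(t+\varepsilon)\ge e^{\varepsilon\ell n/4}$. The same holds if hypothesis and conclusion are both restricted to consequences derivable in at most $n$ steps.*

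Proof: Consider target sets of sizes $i$ and $i+\lfloor\varepsilon n\rfloor$. By symmetry, we may take the smaller one to be a uniform subset of the larger one, independent of $F$. It contains the variables of a given clause of length at least $\ell n$ with probability at most $(1-\varepsilon/2)^{\ell n}$. If the larger set has fewer than $e^{\varepsilon\ell n/4}$ consequences of the kind considered, the smaller one has a long one with conditional probability at most $e^{-\varepsilon\ell n/4}$. Sum over $i$. □

## 4. Application to the Number of Answers

We now count all consequences, whether or not they have short derivations. Theorem 3 states that the explosion is abrupt, and Theorem 4 compares its position with $t_*$.

**Theorem 3** *For every $\varepsilon>0$, there are $A,\gamma>0$ such that whp*
$$\theta\le t_*+\varepsilon,\qquad N(\theta-\varepsilon)\le n^A,\qquad N(\theta+\varepsilon)\ge e^{\gamma n}.$$

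Proof: We may assume that $\varepsilon<\min(t_*,1-t_*)$. For a small constant $\ell>0$, let $t_0$ be the least $t$ for which some $t$-consequence has at least $\ell n$ literals. The proof of Theorem 2 gives $t_0\le t_*+\varepsilon/4$ whp. By Lemma 5, $N(t_0+\varepsilon/4)\ge e^{\gamma n}$. By Theorem 1 applied at $t_*-\varepsilon/2$, we have $N(t)\le n^A$ whenever $t<t_0$ and $t\le t_*-\varepsilon/2$. Consequently,
$$\min(t_0,\,t_*-\varepsilon/2)\le\theta\le t_0+\varepsilon/4.$$
The three assertions follow, since $N$ is nondecreasing. □

**Theorem 4**

*(a) There is $a'=a'(k)>0$ such that whp $\theta\ge a'(c_k-c)^9$.*

*(b) Suppose that $c\le\frac2k\big(\frac{k-1}{k-2}\big)^{k-2}$, which means $c\le4/3$ when $k=3$. Then for each $t<t_*$, whp no $t$-consequence is hidden. Hence $\theta\to t_*$ in probability.*

*(c) Suppose that $c$ is close enough to $c_k$. Then $t_1=2k(c_k-c)$ is less than $t_*$, and whp $\theta\le t_1$. For each $t\in[t_1,t_*)$, whp there are $e^{\Omega(n)}$ $t$-consequences, and all but $n^{O(1)}$ of them are hidden.*

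Proof: (a) The proof of Lemma 2 does not use satisfiability. We may therefore apply it to a theory of density $c_k$ containing $F$, with half of the corresponding critical fraction. The resulting $\eta_1$ depends only on $k$. Let $t=a'(c_k-c)^9$ with $a'$ small. By Proposition 1(b), every $t$-consequence has a support with at most $4ktn\le\eta_1n$ clauses. By Lemma 2, that support has $O(\log n)$ clauses. The count in Theorem 1 gives $N(t)=n^{O(1)}$.

(b) The maximum of $(1-x)x^{k-2}$ on $[0,1]$ is $(k-2)^{k-2}/(k-1)^{k-1}$. By (1) and the hypothesis, $\varphi$ is strictly increasing on $[0,1]$. So $g_t$ has a unique fixed point $x$, and $x<x_*$. The sequence $y_0=1$, $y_{h+1}=g_t(y_h)$ decreases to $x$.

Call a slot *$h$-open* if $h=0$, or it is a target, or it has an opposing child whose slots are all $(h-1)$-open. In the local tree, this has probability $y_h$.

Let $G$ be a support of a $t$-consequence $E$ with $|G|>\eta_1n$. Take $C\in G$, give its slots depth 0, and suppose that its neighbourhood down to depth $R$ is a tree with at most $\eta_1n$ clauses. Starting from $C$, choose an opposing clause of $G$ below each slot reached whose depth is less than $R$ and whose variable is outside $E$. This is possible by Lemma 3. If depth $R$ were not reached, the chosen clauses would entail $E$, contrary to the minimality of $G$.

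There is thus an opposing path from $C$ to depth $R$ whose side slots of depth $i$ are $(R-i)$-open. For a given clause of $F$, the probability of such a path, or of a neighbourhood not as supposed, is at most
$$k\prod_{h<R}\big((k-1)dy_h^{k-2}\big)+o(1).$$
The product tends to 0 as $R\to\infty$. Hence the expected number of clauses in such supports is $o(n)$, and whp there is no such support. By Lemma 2, all $t$-consequences are shallow, so $\theta>t$. Theorem 3 gives the matching upper bound.

(c) The fraction $t_*$ has a positive limit as $c\to c_k$, so $t_1<t_*$ for $c$ close to $c_k$. Put $\varepsilon=\frac32(c_k-c)$, and let $F'$ consist of $\lfloor\varepsilon n\rfloor$ further random clauses. Whp $F\cup F'$ is sparse and unsatisfiable. The set $U=\mathrm{var}(F')$ is independent of $F$. By symmetry, we may assume that it lies among the first $\lfloor k\varepsilon n\rfloor$ variables.

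For small $\varepsilon$, Lemma 1(c) gives a set $W\supseteq U$, closed in $F$, such that $F[W]\cup F'$ is small. By Lemma 1(b), this theory has a model $\rho$ on $W$. The restriction of $\rho$ to $U$ satisfies $F'$, so it does not extend to a model of $F$. It therefore falsifies some $k\varepsilon$-consequence $E$.

For every small subtheory $G$ of $F$, the theory $G^W$ is satisfiable by Lemma 1(b). So $\rho$ extends to a model of $G$, and $G$ does not entail $E$. By Theorem 1, $E$ is hidden and has linear length. Since $k\varepsilon<t_1$, Lemma 5 gives $N(t_1)\ge e^{\Omega(n)}$. The remaining assertion follows from Theorem 1. □

## 5. Extending Partial Models

It remains to prove Proposition 1. It concerns exponentially many sets $W$, so we need an exponentially small failure probability for each. The probability of unsatisfiability is too large for this, because small dense subtheories appear with polynomial probability. We therefore disregard them. In this section, implicit constants depend only on $k$.

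**Definition 5 (Obstructed theory)** *A matched theory $G$ is* obstructed *if it has a sparse unsatisfiable subtheory. A literal $l$ is* blocked *in $G$ if $H\wedge l$ is unsatisfiable for some sparse subtheory $H$ of $G$.*

Both properties are preserved when clauses are added. We use three simple facts.

- **(B1)** If $G$ is not obstructed and $G\cup\{C\}$ is, then every literal of $C$ is blocked in $G$.
- **(B2)** If every literal of $C$ is blocked in $G$ and $G\cup\{C\}$ is sparse, then $G\cup\{C\}$ is obstructed.
- **(Insertion)** Let $|W|\le n/(2k)$. A sequence of independent uniform $k$-clauses on $V\setminus W$ becomes such a sequence on $V$ when clauses meeting $W$ are inserted at random. The number $I$ of clauses inserted before the $s$-th original one is independent of the original sequence, and $\mathbb EI\le2k|W|s/n$.

**Proposition 2** *There is $a_1=a_1(k)>0$ with the following property. For fixed $\varepsilon\in(0,c_k)$, large $n$, $j\le a_1\varepsilon n$ and $s\le(c_k-\varepsilon)n$,*
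$$\mathbb P(F_{j,s}\text{ is obstructed})\le\exp(-a_1\varepsilon^8n).$$

Proof of Proposition 1: Put $\varepsilon=(c_k-c)/2$, take $a$ small, and fix $W$ with $|W|\le\delta n$. By a Chernoff bound, more than $a_1\varepsilon n$ clauses meet $W$ with probability at most $2^{-a_1\varepsilon n}$. Condition on the clauses that meet $W$. Suppose that there are at most $a_1\varepsilon n$ of them and that $W$ is closed.

Then $F^W$ consists of $j\le a_1\varepsilon n$ disjoint 2-clauses and at most $cn$ independent uniform $k$-clauses on $V\setminus W$. Insertion adds at most $\varepsilon n$ clauses with probability at least $1/2$, independently of $F^W$. By Proposition 2 and symmetry, $F^W$ is obstructed with probability at most $2\exp(-a_1\varepsilon^8n)$.

There are at most $(e/\delta)^{\delta n}$ sets $W$, and $\delta\log(e/\delta)=O(a^{8/9}\varepsilon^8)$. So whp no closed $W$ of this size has $F^W$ obstructed. Whp $F$ is sparse, and then each such $F^W$ is sparse and hence satisfiable. This proves (a). For (b), apply Lemma 1(c) to the variables of the clause. By (a), $F[W]$ entails it. □

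For Proposition 2, put $m=\lfloor(c_k-\varepsilon/2)n\rfloor$. Let $\tau_j$ be the first $s$ at which $F_{j,s}$ is obstructed, capped at $m$. Let $\beta_{j,s}$ be the fraction of literals blocked in $F_{j,s}$ if $s<\tau_j$, and 0 otherwise. For $\lambda>0$, define
$$Z_j=\mathbb Ee^{-\lambda\tau_j},\qquad\psi_j(\lambda)=\frac{\log Z_j}\lambda,\qquad S_j=\sum_se^{-\lambda s}\,\mathbb E\beta_{j,s}.$$
The function $\psi_j$ lies in $[-m,0]$ and is nondecreasing in $j$.

Proof of Proposition 2: Choose a large constant $K$, then a much larger constant $L$. With $\delta_1$ from Lemma 6 below, let $(j,\lambda)$ maximize
$$\Phi(j,\lambda)=\psi_j(\lambda)-Kj-Ln\lambda^{1/7}$$
over $0\le j\le n/2$ and $n^{-2}\le\lambda\le\delta_1/K$.

Comparison with $(0,\lambda)$ gives $j\le m/K\le\delta_1n$. Maximality gives $\psi_{j+h}\le\psi_j+Kh$. By Lemmas 6 and 7, $\psi_j'(\lambda)=O(Kn\lambda^{-6/7})$. For large $L$, this makes $\partial\Phi/\partial\lambda$ negative at the maximizer. Hence $\lambda=n^{-2}$, and all factors $e^{-\lambda s}$ with $s\le m$ are $1-o(1)$.

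Suppose that $j\ge1$, and put $\Delta=\psi_j-\psi_{j-1}\in[K,m]$. Write $\beta_s$ for $\beta_{j-1,s}$. We have $\psi_{j-1+h}\le\psi_{j-1}+\Delta h$ for all $h$. Lemma 6, applied to $j-1$ with $\Delta$ in place of $K$, gives $\sum_s\mathbb E\beta_s=O(\Delta)$.

By symmetry, the $j$-th 2-clause may be chosen uniformly on the variables not used by the earlier ones. Then (B1) gives
$$\Delta\le2\,\mathbb E(\tau_{j-1}-\tau_j)\le4\sum_s\mathbb E\beta_s^2.$$

Fix $\xi\in(0,1)$. When $\beta_s>\xi$, the clause $C_{s+1}$ consists of blocked literals with conditional probability at least $\xi^k/2$. By (B2), this happens for at most one $s<\tau_{j-1}$ if $F_{j-1,m}$ is sparse. By Lemma 1(a), the expected number of times $s$ with $\beta_s>\xi$ is therefore $O(\xi^{-k})$. It follows that
$$\Delta=O(\xi\Delta+\xi^{-k}).$$
For small $\xi$, this bounds $\Delta$ by a constant independent of $K$, which contradicts $\Delta\ge K$.

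The maximum is thus attained at $(0,n^{-2})$. It is at most $-m+o(n)$, because $\tau_0=m$ whp. Therefore, for all $j$ and $\lambda$ in the range,
$$\psi_j(\lambda)\le-m+o(n)+Kj+Ln\lambda^{1/7}.$$
Take $\lambda=(\varepsilon/(8L))^7$ and $j\le\varepsilon n/(8K)$. For $s\le(c_k-\varepsilon)n$, Markov's inequality gives
$$\mathbb P(\tau_j\le s)\le e^{\lambda(s+\psi_j(\lambda))}\le e^{-\lambda\varepsilon n/8}.\qquad\square$$

**Lemma 6** *There are constants $\delta_1,K_1>0$ with the following property. Suppose that $j\le\delta_1n$, $K\ge K_1$, $K\lambda\le\delta_1$, and $\psi_{j+h}(\lambda)\le\psi_j(\lambda)+Kh$ for all $0\le h\le n/2-j$. Then $S_j=O(KZ_j)$.*

Proof: For a literal $l$, let $\sigma_l\le\tau_j$ be the first $s$ at which $l$ is blocked in $F_{j,s}$, capped at $m$. Summing a geometric series gives
$$\frac1{2n}\sum_l\mathbb Ee^{-\lambda\sigma_l}-Z_j=(1-e^{-\lambda})S_j.\tag{3}$$

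Fix $l$. We build a closed set $W$ in $F_{j,m}$, starting from the block of $l$. Process the variables of $W$ in turn, revealing the $k$-clauses that contain them. A newly revealed clause is *good* if its other $k-1$ variables are outside $W$ and occur in no 2-clause and in no earlier revealed clause. Otherwise it is *bad*. For each variable of a bad clause, add to $W$ its block, and also all variables of the good clause that introduced it, if there is one.

Let $J$ be one plus the number of revealed clauses, so that $|W|\le2kJ$. Abort if $J$ reaches $\delta_1n$. Until then, the number of clauses revealed by one variable is dominated by $\mathrm{Bin}(m,2k/n)$. Each is bad with conditional probability $O(\delta_1)$, and a bad clause adds at most $k^2$ variables. For all small $\delta_1$, the exploration is thus dominated by one fixed subcritical branching process with exponential moments. So $J$ has a uniform exponential tail. After decreasing $\delta_1$, we have
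$$\mathbb Ee^{2K\lambda J}=1+O(K\lambda).\tag{4}$$

Suppose that the exploration does not abort. Then $W$ is closed and $F_{j,m}[W]$ is small. If $H$ is a sparse subtheory of $F_{j,s}$ and $H\wedge l$ is unsatisfiable, then $H[W]\wedge l$ is satisfiable by Lemma 1(b). Hence $H^W$ is sparse and unsatisfiable.

Now start from all the 2-clauses of $F_{j,m}^W$, of which there are $j'\le j+J$. Add the unrevealed clauses in order, followed by fresh uniform clauses on $V\setminus W$. Let $\tilde\tau$ be the time at which this process becomes obstructed, capped at $m$. We have just shown that $\sigma_l\ge\tilde\tau$.

Given the exploration, the added clauses are independent and uniform on $V\setminus W$. Insertion produces a copy of $\tau_{j'}$ that is at most $\tilde\tau+I$, where $I$ is independent of $\tilde\tau$ and has mean $O(J)$. By Jensen's inequality and the hypothesis, for large $K_1$,
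$$\mathbb E\big[e^{-\lambda\sigma_l}\mid\text{exploration}\big]\le e^{O(\lambda J)}Z_{j+J}\le e^{2K\lambda J}Z_j.$$
The final bound also holds if the exploration aborts, because then $KJ\ge m$, while $Z_j\ge e^{-\lambda m}$. Combining it with (3) and (4) proves the lemma. □

**Lemma 7** *For $0<\lambda\le1$, we have $\psi_j'(\lambda)=O\big(n\lambda^{-6/7}(1+S_j/Z_j)\big)$.*

Proof: For $f\ge0$, write $\mathrm{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. We use three standard facts (see Boucheron, Lugosi, & Massart, 2013):

- $\mathrm{Ent}$ is homogeneous and subadditive;
- if $\log f$ ranges over an interval of length $D$, then $\mathrm{Ent}f\le D^2\,\mathbb Ef$;
- for a function of independent coordinates, $\mathrm{Ent}f\le\sum_i\mathbb E\,\mathrm{Ent}_if$, where $\mathrm{Ent}_i$ is taken over coordinate $i$ alone.

Let $f=e^{-\lambda\tau_j}$, a function of $C_1,\dots,C_m$. Then $\mathrm{Ent}f=\lambda^2Z_j\psi_j'(\lambda)$. It suffices to show that $\mathbb E\,\mathrm{Ent}_if=O(\lambda^{8/7}(Z_j+S_j))$ for each $i$.

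Delete $C_i$ from the infinite sequence. Let $F'_s$, $\tau'$ and $\beta'_s$ be the resulting copies of $F_{j,s}$, $\tau_j$ and $\beta_{j,s}$. Let $\kappa_s$ be the probability, over a uniform clause $C$, that $F'_s\cup\{C\}$ is obstructed. It is nondecreasing in $s$, and (B1) gives $\kappa_s\le2(\beta'_s)^3$ for $s<\tau'$. Put $\xi=\lambda^{3/7}$ and $\tau''=\min(\tau',m-1)$. Let $\zeta$ be the first $s$ with $\kappa_s>\xi$, capped at $\tau''$.

If $\tau'<i$, then $f$ does not depend on $C_i$. Otherwise, $\tau_j-1$ is the first $s\ge i-1$ at which $F'_s\cup\{C_i\}$ is obstructed, capped at $\tau''$. We write
$$e^\lambda f=e^{-\lambda\max(\tau_j-1,\zeta)}+(1-e^{-\lambda})\sum_{s<\zeta}e^{-\lambda s}\,\mathbf 1\{\tau_j-1\le s\}.$$
Over $C_i$, the $s$-th indicator has mean 0 or $\kappa_s$. Hence
$$\mathrm{Ent}_if\le\lambda^2(\tau''-\zeta)^2e^{-\lambda\zeta}+\lambda\sum_{s<\zeta}e^{-\lambda s}\kappa_s\log(1/\kappa_s).\tag{5}$$

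Given the shortened sequence up to the stopping time $\zeta$, the difference $\tau''-\zeta$ is dominated by a geometric variable of mean $1/\xi$. Since $\lambda\le\xi$, Jensen's inequality gives $\mathbb Ee^{-\lambda\zeta}=O(Z_j)$. The first term of (5) therefore has mean $O(\lambda^2\xi^{-2}Z_j)=O(\lambda^{8/7}Z_j)$.

For $s<\zeta$, we have $\kappa_s\log(1/\kappa_s)\le3\kappa_s^{2/3}=O(\xi^{1/3}\beta'_s)$. So the second term has mean $O(\lambda^{8/7}S_j)$. □

## 6. Related Work

Section 6.1 compares our results with earlier work on consequence finding, and Section 6.2 with work on random formulas.

### 6.1 Related Work on Consequence Finding

Schrag and Crawford (1996) measured the numbers and lengths of prime implicates of random 3-CNF theories. Adjiman et al. (2006) extended these measurements to proper prime implicates and to mixtures of 2-clauses and 3-clauses. Restricting to a target language amounts to forgetting the other variables, whose worst-case cost is studied by Lang, Liberatore, and Marquis (2003). To our knowledge, no threshold in the size of the target vocabulary had been established.

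### 6.2 Related Work on Random Formulas

The closest precursor of hidden consequences is the work of Achlioptas, Beame, and Molloy (2004). They show that, below the satisfiability threshold, certain DPLL algorithms reach partial assignments that are exponentially hard to refute. This already gives implicates that are hard to derive. Theorem 1 instead classifies *all* prime implicates over a prescribed vocabulary, and Theorem 2 shows that the classification fails above $t_*$.

The use of sparsity and width comes from Chvátal and Szemerédi (1988) and Ben-Sasson and Wigderson (2001). Closures like that of Lemma 1(c) are common in proof complexity (Alekhnovich, Hirsch, & Itsykson, 2005). Maps of the form $g_t$ appear for random Horn formulas (Moore, Istrate, Demopoulos, & Vardi, 2007) and for the pure literal rule (Molloy, 2005). The separation of addresses in Lemma 2 is the clutter percolation argument of McDiarmid (1981). The search in Lemma 4 follows Krivelevich and Sudakov (2013).

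Scott and Sorkin (2010) show that large obstructions are exponentially unlikely below the pure literal threshold. We need a bound of this kind up to $c_k$, with additional 2-clauses. Removing a variable and comparing the shortened clauses with full ones is an idea from the proofs of the satisfiability conjecture (Carenini, 2026; OpenAI, 2026; see Panchenko, 2026, for an account). Section 5 combines it with the entropy method.

## 7. Conclusion

For uniform random $k$-CNF theories with $2/(k(k-1))<c<c_k$, we have determined the fraction of target variables at which exponentially many answers become derivable by short resolution proofs. At low densities, this is also where the total number of answers explodes. Near the satisfiability threshold, the total explodes earlier, through answers that resolution cannot derive in subexponential size.

We have not shown that $\theta$ converges, or even concentrates, outside the range of Theorem 4(b). The density at which it separates from $t_*$ is also unknown. Finally, our proofs do not cover the general mixtures of 2-clauses and 3-clauses, or the small-world networks, used in the experiments on DeCA.
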